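\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\alt}{alt}

\title{The exact approximation rate of one-hidden-layer power series
expansion networks on singular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well a power series expansion network
(PSENet) with one hidden layer and $N$ neurons approximates the weighted
Gevrey class $\mathcal G_\beta^{2,\delta}(0,1)$ in $H^1$. For every
$\delta\ge1$, the worst-case error is $\exp(-(\kappa+o(1))N^{1/(\delta+1)})$
with an explicit constant $\kappa$. The lower bound allows arbitrary powers
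and weights. This rate is strictly faster than the rate of the construction
of Chen, Hao and He, and it is faster than the decay of the Kolmogorov widths.
To reach the same accuracy, every linear method, every $hp$ finite element
method and every shallow ReLU$^k$ network with a single power needs
asymptotically at least twice as many terms.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Combining two adjacent powers of ReLU halves the number of neurons.
\item The resulting exponent and constant are both optimal for one hidden layer.
\item PSENet is strictly more accurate than shallow ReLU$^k$ networks and
$hp$-FEM with the same number of terms.
\end{itemize}

\section{Introduction}

Neural networks are now a common ansatz for solutions of differential
equations, and such solutions often have point singularities. The classical
tool for them is the $hp$ finite element method ($hp$-FEM), which converges
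exponentially \cite{DS,GB}. Exponential rates for networks have mostly been
obtained by emulating it. On univariate weighted Gevrey classes of order
$\delta$, deep ReLU networks of size $N$ reach the error
$\exp(-cN^{1/(2\delta+1)})$ \cite{OPS}, and Chebyshev emulation improves this
bound \cite{OS1}. Chen, Hao and He \cite{CHH} introduced PSENet, whose neurons
use different powers of ReLU. Their main theorem \cite[Theorem 3.3]{CHH} gives
the error $C_0\exp(-C_1N^{1/(\delta+1)})$ with $N$ neurons in one hidden
layer, for an unspecified $C_1>0$. Opschoor and Schwab \cite{OS2} later
reached the $hp$ exponent $1/(d\delta+1)$ in dimensions $d=2,3$ with deep
ReLU/ReLU$^2$ networks. However, an emulation only inherits the accuracy of
the method it emulates. The rate in \cite{CHH} is called optimal because it
matches piecewise polynomials, but no lower bound for PSENet is proved there.

In this paper, we find the exact rate for one hidden layer. We show that every
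$C_1$ below
\begin{equation}\label{kappa}
\kappa=\begin{cases}
2\sqrt{\pi(1-\beta)\arcsin(1/m)},&\delta=1,\\[2pt]
\big(2\pi(1-\beta)(\delta+1)\delta^\delta/m\big)^{1/(\delta+1)},&\delta>1,
\end{cases}
\end{equation}
is attainable and that no $C_1>\kappa$ is. Here $\beta$ and $m$ are the
parameters of the class. In particular, the exponent $1/(\delta+1)$ cannot be
raised. For linear methods, $hp$-FEM and shallow ReLU$^k$ networks, the
constant is at most $2^{-1/(\delta+1)}\kappa$.

Several classical ideas enter the proofs. Free nodes double the order of
quadrature for a positive measure, which underlies the theory of monosplines
and free-knot splines \cite{Braess,Pinkus}. Shifting a Toeplitz matrix to make
it semidefinite goes back to Carath\'eodory \cite{GS}. Our observation is that
PSENet can produce such a shift with a negligible number of neurons of the
next power. The lower bound uses Rolle-type counting as in Birkhoff
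interpolation \cite{LJR}, and a Wronskian argument from \cite{KPT}. Its new
step is to remove the dependence on the powers near the singularity. Sharp
asymptotics of linear widths for related spaces of holomorphic functions can
be found in \cite{strips}.

\section{The formulation of the problem}

Let $I=(0,1)$ and $\sigma(x)=\max\{0,x\}$. We write $\Sigma_N$ for the set of
one-hidden-layer PSENet functions
\begin{equation}\label{net}
f(x)=a_0+a_1x+\sum_{i=1}^Nc_i\,\sigma^{k_i}(w_ix+b_i),
\end{equation}
with arbitrary real coefficients and arbitrary integer powers $k_i\ge1$. In
the notation of \cite{CHH}, this is the union of all $V^n_{\bm m}$ with
$|\bm m|\le N+1$. For integers $k\ge0$, we call $(x-t)_+^k$ a
\emph{right-sided} and $(t-x)_+^k$ a \emph{left-sided} truncated power with
knot $t$, where $y_+^0$ is the indicator of $y>0$. A function $f\in H^1(I)$
belongs to $\Sigma_N$ exactly when $f'$ is a constant plus a linear
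combination of $N$ truncated powers.

Let $\beta\in(0,1)$ and $\delta\ge1$. The class
$\mathcal G^{2,\delta}_\beta(I)$ consists of those $u\in H^1(I)$ for which
there are $M,m>0$ with
\begin{equation}\label{gevrey}
\|x^{\beta+k-2}D^ku\|_{L^2(I)}\le Mm^{k-2}((k-2)!)^\delta,\qquad k\ge2.
\end{equation}
We fix $m$, and we assume $m>1$ if $\delta=1$. This excludes no function,
since $m$ can be increased. Let $\K$ be the set of $u$ with
$\|u\|_{H^1(I)}\le1$ that satisfy \eqref{gevrey} with $M=1$. It is convex and
symmetric, and every $u$ satisfying \eqref{gevrey} lies in
$\max\{M,\|u\|_{H^1}\}\K$. For $S\subset H^1(I)$, put
\[
E(S)=\sup_{u\in\K}\ \inf_{f\in S}\|u-f\|_{H^1(I)}.
\]
We use the constants
\[
\gamma=1-\beta,\qquad
(\alpha,\tau)=\begin{cases}
\big(\arcsin(1/m),\ (m^2-1)^{-1/2}\big),&\delta=1,\\
\big(\delta m^{-1/\delta},\ m^{-1/\delta}\big),&\delta>1,
\end{cases}
\]
so that \eqref{kappa} reads
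$\kappa^{\delta+1}=2\pi\gamma(\delta+1)\alpha^\delta$. Unless stated
otherwise, $O(\cdot)$ and $o(\cdot)$ depend only on $\beta,\delta,m$.

It is convenient to work with $v=u'$ and the variable $s=\log x$. For $M=1$,
condition \eqref{gevrey} becomes
\begin{equation}\label{vclass}
\|x^{j-\gamma}v^{(j)}\|_{L^2(I)}\le M_j:=m^{j-1}((j-1)!)^\delta,\qquad j\ge1.
\end{equation}
The map $\psi\mapsto x^{-1/2}\psi(\log x)$ is an isometry from $L^2(ds)$ to
$L^2(dx)$. Moreover, in the sense of distributions,
\begin{equation}\label{euler}
x^{j+1/2}D^j\big[x^{-1/2}\psi(\log x)\big]=(Q_j(\partial_s)\psi)(\log x),
\qquad Q_j(z)=\prod_{l=1}^j\Big(z-l+\frac12\Big).
\end{equation}
The following lemma selects the best order of differentiation for each
frequency.

\begin{lemma}\label{symbol}
Let $W(\omega)=\sup_{j\ge1}|Q_j(\ii\omega)|/M_j$. The supremum is attained at
an index $j(\omega)$ which is nondecreasing in $|\omega|$ and satisfies
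$j(\omega)\sim\tau|\omega|^{1/\delta}$ as $|\omega|\to\infty$. For each
$\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{West}
\big|\log W(\omega)-\alpha|\omega|^{1/\delta}\big|
\le\epsilon|\omega|^{1/\delta}+C_\epsilon,\qquad\omega\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The quotient of the terms with indices $j+1$ and $j$ is
\[
\varrho_j=\frac{(\omega^2+(j+1/2)^2)^{1/2}}{mj^\delta}.
\]
It increases with $|\omega|$, and it decreases in $j$ to a limit smaller than
$1$. So we can take for $j(\omega)$ the first $j$ with $\varrho_j\le1$.

Put $X=|\omega|^{1/\delta}$. For $y>0$ and $X\to\infty$ we have
$\varrho_{\lceil yX\rceil}\to\varrho(y)$, where
$\varrho(y)=\sqrt{1+y^2}/(my)$ if $\delta=1$ and $\varrho(y)=1/(my^\delta)$ if
$\delta>1$. This function is strictly decreasing and $\varrho(\tau)=1$. Hence
$j(\omega)\sim\tau X$. Since
$\varrho_{\lceil yX\rceil}\le(y^{-\delta}+3/2)/m$, dominated convergence on
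$(0,2\tau)$ gives
\[
\frac{\log W(\omega)}X=\frac{\log|Q_1(\ii\omega)|}X
+\int_0^\infty\log^+\varrho_{\lceil yX\rceil}\,dy
\longrightarrow\int_0^\tau\log\varrho(y)\,dy.
\]
Integration by parts shows that the last integral is $\arctan\tau$ if
$\delta=1$ and $\delta\tau$ if $\delta>1$. In both cases it equals $\alpha$.
As $W\ge1/2$ and $W$ is nondecreasing in $|\omega|$, \eqref{West} follows.
\end{proof}

In both bounds, $e^{-\lambda}$ will be the target accuracy, with $\lambda$
large. We set
\begin{equation}\label{blocks}
T=\sqrt\lambda,\qquad P=\Big\lceil\frac{\lambda}{\gamma T}\Big\rceil,\qquad
\omega_p=\Big(\frac{\lambda-\gamma pT}\alpha\Big)^\delta\quad(0\le p<P).
\end{equation}
Then $\gamma pT+\alpha\omega_p^{1/\delta}=\lambda$, and comparison with an
integral gives
\begin{equation}\label{count}
\frac T{2\pi}\sum_{p=0}^{P-1}\omega_p
=(\lambda/\kappa)^{\delta+1}+O(\lambda^{\delta+1/2}).
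\end{equation}

\section{Approximation properties of one-hidden-layer PSENet}

In this section, we first construct the approximation. We then limit the
oscillation of an arbitrary PSENet near $x=0$, and we use this to show that
the construction is optimal.

\subsection{Approximation by two adjacent powers}

For a real measure $\mu$ on $\R/T\mathbb Z$, write
$\hat\mu(q)=\int e^{-2\pi\ii qs/T}d\mu(s)$, and let $\|\mu\|$ be its total
variation.

\begin{lemma}[Carath\'eodory--Toeplitz, see {\cite[Chapter 4]{GS}}]\label{CT}
If the matrix $(\hat\mu(q-q'))_{q,q'=0}^{K-1}$ is positive semidefinite, then
there is a nonnegative measure $\nu$ supported on at most $K$ points with
$\hat\nu(q)=\hat\mu(q)$ for $|q|<K$.
\end{lemma}

Thus $K$ atoms match $2K-1$ real moments. In the next lemma, each atom becomes
a truncated power of degree $j-1$, and a few truncated powers of degree $j$
supply the positivity.

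\begin{lemma}\label{block}
Let $u\in\K$, $v=u'$, $0<a<b\le1$ and $T=\log(b/a)$. Let $j,K,L$ be positive
integers with $\omega:=2\pi K/T\ge1/2$. There is a combination $g$ of at most
$K+L+2j+1$ right-sided truncated powers of degree at most $j$ which vanishes
outside $[a,b]$ and satisfies
\[
\|v-g\|_{L^2(a,b)}\le
12K^{3/2}e^{(j+1)T/L}\,\frac{b^\gamma M_j}{|Q_j(\ii\omega)|}.
\]
\end{lemma}

\begin{proof}
Identify $J=[\log a,\log b)$ with $\R/T\mathbb Z$, and put
$h(s)=x^{j+1/2}v^{(j)}(x)$ with $x=e^s$. By \eqref{vclass},
\[
\|h\|_{L^1(J)}\le\sqrt T\,\|h\|_{L^2(J)}\le\sqrt T\,b^\gamma M_j.
\]
Let $x_l=ae^{lT/L}$, and let $\chi$ be the step function equal to
$x_l^{-j-1/2}$ on $[x_l,x_{l+1})$ for $0\le l<L$. Then
$\tilde\chi(s)=x^{j+1/2}\chi(x)$ satisfies
$1\le\tilde\chi\le\Theta:=e^{(j+1)T/L}$. Define
\[
\Lambda=\frac KT\|h\|_{L^1(J)},\qquad d\mu_0=(h+\Lambda\tilde\chi)\,ds.
\]
For $z(s)=\sum_{q=0}^{K-1}z_qe^{2\pi\ii qs/T}$, the Cauchy--Schwarz inequality
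gives $\|z\|_\infty^2\le\frac KT\int_J|z|^2ds$. Therefore
\[
\int|z|^2d\mu_0\ge\Lambda\int_J|z|^2ds-\|h\|_{L^1(J)}\|z\|_\infty^2\ge0,
\]
and Lemma~\ref{CT} applies to $\mu_0$. Let $\nu$ be the resulting measure and
put $\mu=\mu_0-\nu$. Then $\hat\mu(q)=0$ for $|q|<K$. Since
$\|\nu\|=\hat\mu_0(0)\le\|\mu_0\|$, we also have
\[
\|\mu\|\le2(1+K\Theta)\|h\|_{L^1(J)}\le4K\Theta\sqrt T\,b^\gamma M_j.
\]

The real periodic function
\[
\psi(s)=\frac1T\sum_{|q|\ge K}
\frac{\hat\mu(q)}{Q_j(2\pi\ii q/T)}\,e^{2\pi\ii qs/T}
\]
solves $Q_j(\partial_s)\psi=\mu$. Every factor of $|Q_j(\ii\,\cdot)|$
increases with the absolute value of the frequency. Using the first factor and
$\omega\ge1/2$, we get
$|Q_j(2\pi\ii q/T)|^2\ge|Q_j(\ii\omega)|^2q^2/(2K^2)$ for $|q|\ge K$. By
Parseval's identity,
\[
\|\psi\|_{L^2(J)}^2\le\frac{\|\mu\|^2}{T|Q_j(\ii\omega)|^2}
\sum_{|q|\ge K}\frac{2K^2}{q^2}\le\frac{8K\|\mu\|^2}{T|Q_j(\ii\omega)|^2}.
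\]
Set $g(x)=v(x)-x^{-1/2}\psi(\log x)$ on $(a,b)$ and $g=0$ elsewhere. The error
bound follows, as $4\sqrt8<12$.

By \eqref{euler}, $x^{j+1/2}g^{(j)}$ corresponds on $(a,b)$ to
$h-\mu=\nu-\Lambda\tilde\chi$. So on $(a,b)$ the distribution $g^{(j)}$ is
$-\Lambda\chi$ plus at most $K$ point masses. Hence $g$ is a combination of at
most $K$ functions $(x-t)_+^{j-1}$, the $L-1$ functions $(x-x_l)_+^j$ with
$0<l<L$, and the $2j+2$ functions $(x-a)_+^k$, $(x-b)_+^k$ with $0\le k\le j$.
\end{proof}

Applying this lemma on a coarse geometric mesh gives the upper bound.

\begin{theorem}\label{upper}
For every $u\in\K$ there is $f\in\Sigma_N$, with powers at most
$(\tau\kappa/\alpha+o(1))N^{1/(\delta+1)}$, such that
\[
\|u-f\|_{H^1(I)}\le\exp\big(-(\kappa-o(1))N^{1/(\delta+1)}\big).
\]
Both $o(1)$ terms are uniform in $u$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Use \eqref{blocks}. For $0\le p<P$, apply Lemma~\ref{block} on
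$(e^{-(p+1)T},e^{-pT})$ with
\[
K_p=\Big\lceil\frac{T(\omega_p+1)}{2\pi}\Big\rceil,\qquad
L=\lceil\lambda\rceil,\qquad j_p=j(2\pi K_p/T).
\]
For large $\lambda$ we have $\omega_p+1\le2\pi K_p/T\le\omega_p+2$.
Lemma~\ref{symbol} then gives $j_p\le(\tau/\alpha+o(1))\lambda$, and so
$12K_p^{3/2}e^{(j_p+1)T/L}=e^{O(\sqrt\lambda)}$. By \eqref{West}, the error on
this interval is at most
\[
e^{O(\sqrt\lambda)}\,e^{-\gamma pT}/W(\omega_p)\le e^{-\lambda+o(\lambda)},
\]
uniformly in $p$.

On $(0,a)$, where $a=e^{-PT}$, we approximate $v=u'$ by the constant $v(a)$.
This costs one more truncated power. By Hardy's inequality and \eqref{vclass},
\[
\|v-v(a)\|_{L^2(0,a)}\le2\|xv'\|_{L^2(0,a)}\le2a^\gamma\le2e^{-\lambda}.
\]

Let $g$ be the sum of these $P+1$ pieces and put $f(x)=u(0)+\int_0^xg$. Then
$\|u-f\|_{H^1}\le\sqrt2\|v-g\|_{L^2}\le e^{-\lambda+o(\lambda)}$. The powers
in $f$ are at most $1+\max_pj_p$. By \eqref{count}, the number of neurons is
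at most
\[
1+\sum_{p=0}^{P-1}(K_p+L+2j_p+1)
=(\lambda/\kappa)^{\delta+1}+O(\lambda^{\delta+1/2}).
\]
For $\lambda=\kappa N^{1/(\delta+1)}(1-1/\log N)$ and large $N$, this is at
most $N$.
\end{proof}

\subsection{Oscillation of PSENet near the singularity}

For a piecewise polynomial $F$, let $F_j$ be its $j$-th derivative taken
piecewise, with $F_0=F$. Point values are always taken away from the knots. An
\emph{alternating sequence} of $F$ is a sequence $y_1<\dots<y_p$ at which $F$
is nonzero with alternating signs. We denote the largest length of such a
sequence, on the interval under consideration, by $\alt(F)$.

\begin{lemma}\label{rolle}
If $F$ has at most $n$ jumps on an interval, then
$\alt(F)\le\alt(F_1)+2n+1$ there. If $F$ tends to zero at one end of the
interval, then $\alt(F)\le\alt(F_1)+2n$.
\end{lemma}

\begin{proof}
Take an alternating sequence of length $p$. The increments of $F$ over its
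$p-1$ gaps alternate in sign. If $F$ tends to zero at one end, then adding a
point near that end gives $p$ such gaps. Each gap without a jump contains a
point where $F_1$ has the sign of the increment. At most $n$ gaps contain a
jump. Deleting $n$ entries from an alternating list of signs leaves an
alternating sublist that is shorter by at most $2n$.
\end{proof}

The same argument gives three bounds which do not involve the degrees.

\begin{lemma}\label{onesided}
Let $A$ be a combination of $N$ right-sided truncated powers, $n_j$ of which
have degree $j$. Let $c\in\R$ not be a knot.
\begin{enumerate}
\item[(i)] On $\R$ we have $\alt(A_r)\le2\sum_{j\ge r}n_j$ for all $r\ge0$.
\item[(ii)] At most $2N$ indices $j$ satisfy $A_j(c)A_{j+1}(c)<0$.
\item[(iii)] If $0<c\le1/2$ and $H>0$, then at most $2N$ indices $j$ satisfy
both $|A_j(c)|\le H$ and $\sup_{(0,c)}|A_j|>5H$.
\end{enumerate}
For left-sided combinations, (i) holds unchanged and (ii) holds with $>0$ in
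place of $<0$.
\end{lemma}

\begin{proof}
The function $A_j$ vanishes near $-\infty$, has at most $n_j$ jumps, and is
zero for large $j$. So (i) follows from Lemma~\ref{rolle}.

For (ii), let $p_j=\alt(A_j)$ on $(-\infty,c]$. Then $p_j\le p_{j+1}+2n_j$.
Suppose $A_j(c)A_{j+1}(c)<0$. A longest alternating sequence of $A_j$ can be
chosen to end at $c$. Its last increment has the sign of $A_j(c)$, so $c$ can
be appended to the list of points for $A_{j+1}$ in the proof of
Lemma~\ref{rolle}. Thus $p_j+1\le p_{j+1}+2n_j$ for such $j$. Summing over all
$j$ proves (ii).

For (iii), call a point $y<c$ \emph{large} for $A_j$ if $|A_j(y)|>3He^y$. Now
let $p_j$ be the largest length of an alternating sequence of large points.
Take such a sequence $y_1<\dots<y_{p_j}$, and add a point $y_0$ to the left of
all knots. The increment of $A_j$ over $(y_{i-1},y_i)$ has modulus greater
than
\[
3He^{y_i}>\int_{y_{i-1}}^{y_i}3He^y\,dy.
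\]
Hence each gap without a jump contains a large point for $A_{j+1}$ with the
sign of the increment, and $p_j\le p_{j+1}+2n_j$.

Suppose $j$ satisfies both conditions in (iii). Since $3e^{1/2}<5$, there is a
large point in $(0,c)$. By maximality, we may therefore assume that the last
point $y=y_{p_j}$ is positive. The increment over the additional gap $(y,c)$
has the sign of $-A_j(y)$, and its modulus exceeds
\[
3He^y-H\ge2H>3H(e^{1/2}-1)\ge\int_y^c3He^{z}\,dz.
\]
Thus $p_j+1\le p_{j+1}+2n_j$ for such $j$, and summation proves (iii). The
last assertion follows by the reflection $x\mapsto-x$.
\end{proof}

Next we find a point at which many derivatives are controlled, however large
the weights are.

\begin{lemma}\label{point}
Let $N\ge2$, and let $g$ be a constant plus a combination of $N$ truncated
powers with $\|g\|_{L^2(I)}\le2$. There is a point $c\in(1/4,1/2)$, not a
knot, such that
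\[
|g_j(c)|\le H:=N^{C_*N},\qquad0\le j\le10N,
\]
where $C_*$ is an absolute constant.
\end{lemma}

\begin{proof}
Choose an open interval in $(1/4,1/2)$ of length $1/(4N+4)$ without knots. We
first count zeros on it by the Wronskian method of \cite{KPT}. If $g_j$ is not
identically zero there, it is a combination of $n\le N+1$ linearly independent
polynomials $(x-t_i)^{k_i}$, with $t_i$ outside the interval. The Wronskian of
the first $l$ of them equals $\prod_{i\le l}(x-t_i)^{k_i-l+1}$ times a nonzero
polynomial of degree at most $l(l-1)/2$. After removing at most $n^3$ points,
we are left with intervals on which none of these $n$ Wronskians vanishes. On
such an interval, a nontrivial combination has at most $n-1$ zeros
\cite{Polya}. So $g_j$ has $O(N^4)$ zeros.

Consequently, there is a subinterval $J$ of length at least $c_*N^{-6}$, with
$c_*>0$ absolute, on which none of $g_0,\dots,g_{10N+1}$ changes sign. In
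particular, $|g_j|$ is monotone on $J$ for $j\le10N$. Put $\eta=|J|/(20N+4)$,
and let $J_j$ be the set of points of $J$ at distance at least $(j+1)\eta$
from its ends. Monotonicity gives $\sup_{J_0}|g|\le2\eta^{-1/2}$. For
$1\le j\le10N$ and $y\in J_j$, integrating in the direction in which $|g_j|$
grows gives
\[
\eta|g_j(y)|\le|g_{j-1}(y\pm\eta)-g_{j-1}(y)|\le\sup_{J_{j-1}}|g_{j-1}|.
\]
Hence the midpoint $c$ of $J$ satisfies $|g_j(c)|\le2\eta^{-j-1/2}$ for
$j\le10N$. Since $\eta^{-1}=O(N^7)$, the claim follows.
\end{proof}

These lemmas combine into the key estimate. Up to a very small error, a neuron
contributes at most two sign changes near $x=0$.

\begin{lemma}\label{key}
Let $g$ and $H$ be as in Lemma~\ref{point}, and let $1\le d\le N$ be an
integer. There is a piecewise polynomial $\tilde g$ on $(0,1/4)$ with
\[
|g(x)-\tilde g(x)|\le7Hx^d,\qquad\alt(\tilde g)\le2N+d.
\]
If the $N$ truncated powers have a common degree, then we can achieve
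$\alt(\tilde g)\le N+d$.
\end{lemma}

\begin{proof}
Write $g=\text{const}+A+B$ with $A$ right-sided and $B$ left-sided. Let $n_j$
be the total number of terms of degree $j$, and take $c$ from
Lemma~\ref{point}.

Consider the $4N+1$ disjoint pairs $\{j,j+1\}$ with $j=N,N+2,\dots,9N$. By
Lemma~\ref{onesided}(ii), applied to $A$ and to $B$, at least $2N+1$ of them
satisfy
\[
A_j(c)A_{j+1}(c)\ge0\ge B_j(c)B_{j+1}(c).
\]
For such a pair, the product of $A_j(c)B_j(c)$ and $A_{j+1}(c)B_{j+1}(c)$ is
nonpositive. So the pair contains an index $r$ with $A_r(c)B_r(c)\ge0$, and
then $|A_r(c)|\le|g_r(c)|\le H$. By Lemma~\ref{onesided}(iii), one of these
indices satisfies
\[
\sup_{(0,c)}|A_r|\le5H,\qquad N\le r\le9N+1.
\]
We fix this $r$.

Define $F\in C^{r-1}[0,c]$ by $F_r=A_r$ and $F_j(c)=g_j(c)$ for $j<r$. As
$d\le r$, Taylor's formula at $c$ gives $|F_d|\le(e^{1/2}+5)H\le7H$ on
$(0,c)$. Put $G=g-F$. For $j<r$, the function $G_j$ has at most $n_j$ jumps
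and tends to zero at $c$. Moreover $G_r=B_r$. Lemmas~\ref{rolle} and
\ref{onesided}(i) therefore give, on $(0,c)$,
\[
\alt(G_d)\le2\sum_{d\le j<r}n_j+\alt(B_r)\le2\sum_{j\ge d}n_j.
\]
Let $\tilde g$ be $G$ plus the Taylor polynomial of $F$ at $0$ of degree
$d-1$. Then $|g-\tilde g|\le7Hx^d$ and $\tilde g_d=G_d$. Applying the first
part of Lemma~\ref{rolle} $d$ times, we obtain
\begin{equation}\label{altbound}
\alt(\tilde g)\le d+2\sum_{j<d}n_j+\alt(G_d)\le2N+d.
\end{equation}

Finally, suppose all terms have degree $k$, so that $n_j=0$ for $j\ne k$. If
$k<d$, take $\tilde g=g$ instead. The step function $g_k$ has at most $N+1$
pieces, so $\alt(g)\le N+1+k\le N+d$. If $d\le k<r$, then $F$ is the
polynomial piece of $g$ at $c$, and $G_k$ is a step function with at most $N$
nonzero pieces. If $k\ge r$, then $B_k$ is such a step function on $\R$. In
the last two cases, the second part of Lemma~\ref{rolle} gives
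$\alt(G_d)\le N$, and the first inequality in \eqref{altbound} completes the
proof.
\end{proof}

\subsection{Exact approximation rate on singular functions}

It remains to find functions in $\K$ that oscillate more than Lemma~\ref{key}
permits.

\begin{lemma}\label{signs}
For large $\lambda$ there are $Z=(2+o(1))(\lambda/\kappa)^{\delta+1}$ disjoint
intervals $I_1<\dots<I_Z$ in $(0,e^{-2\sqrt\lambda})$ and a number
$\rho_\lambda=e^{-\lambda+o(\lambda)}$ with the following property. Put
\[
\ell_i(f)=|I_i|^{-1/2}\int_{I_i}f'\,dx,\qquad\text{so that}\quad
|\ell_i(f)|\le\|f'\|_{L^2(I_i)}.
\]
For every $\zeta\in\{-1,1\}^Z$ there is $u\in\K$ with
$\ell_i(u)=\zeta_i\rho_\lambda$ for all $i$.
\end{lemma}

\begin{proof}
Use \eqref{blocks}. For $3\le p\le P-2$, the $p$-th group of nodes consists of
the points of $-pT+(\pi/\omega_p)\mathbb Z$ in $[-pT,-(p-1)T-\log\lambda]$.
List all nodes as $s_1<\dots<s_Z$. The formula for $Z$ follows from
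\eqref{count}. For $s_l$ in the $p$-th group, define the Gaussian-damped sinc
function
\[
\varphi_l(s)=e^{-(s-s_l)^2}\,\frac{\sin\omega_p(s-s_l)}{\omega_p(s-s_l)},
\qquad u_l(x)=\int_0^xt^{-1/2}\varphi_l(\log t)\,dt.
\]

We first show that $u_l\in e^{\lambda+o(\lambda)}\K$ uniformly in $l$. Clearly
$\|u_l\|_{H^1}=O(1)$. The function $\varphi_l$ is the average over
$|\xi|\le\omega_p$ of $\varphi_{l,\xi}(s)=e^{-(s-s_l)^2+\ii\xi(s-s_l)}$. The
Fourier transform of $e^{-\gamma s}\varphi_{l,\xi}$ has modulus
$\sqrt\pi\,e^{\gamma^2/4}e^{-\gamma s_l}e^{-(\omega-\xi)^2/4}$. Since
$0<\gamma<1$, comparing factors gives
$|Q_j(\gamma+\ii\omega)|\le|Q_j(\ii\omega)|\le M_jW(\omega)$. By
\eqref{euler}, Minkowski's inequality and Plancherel's theorem, for all
$j\ge1$,
\begin{align*}
\|x^{j-\gamma}D^{j+1}u_l\|_{L^2(I)}
&\le\|Q_j(\partial_s+\gamma)(e^{-\gamma s}\varphi_l)\|_{L^2(\R)}\\
&\le CM_je^{\gamma pT}\sup_{|\xi|\le\omega_p}
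\Big(\int_\R W(\omega)^2e^{-(\omega-\xi)^2/2}d\omega\Big)^{1/2}.
\end{align*}
Insert \eqref{West} and
$|\omega|^{1/\delta}\le\omega_p^{1/\delta}+|\omega-\xi|^{1/\delta}$. For every
$\epsilon>0$, the right-hand side is at most
\[
C'_\epsilon M_j\exp\big(\gamma pT+(\alpha+\epsilon)\omega_p^{1/\delta}\big)
\le C'_\epsilon M_je^{(1+\epsilon/\alpha)\lambda}.
\]
This proves the claim, by \eqref{vclass}.

Now let $\eta=\lambda^{-2\delta-2}$ and $I_i=(e^{s_i},e^{s_i+\eta})$. For
large $\lambda$, these intervals are disjoint and lie in $(0,e^{-2T})$. The
number $\ell_i(u_l)$ is
$\theta:=2(e^{\eta/2}-1)(e^\eta-1)^{-1/2}\sim\sqrt\eta$ times a weighted mean
of $\varphi_l$ over $(s_i,s_i+\eta)$. The function $\varphi_l$ equals $1$ at
$s_l$ and vanishes at the other nodes of its group. At the nodes of other
groups its modulus is at most $e^{-(\log\lambda)^2}$. Also
$|\varphi_l'|=O(\lambda^\delta)$. Thus each entry of
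$\theta^{-1}(\ell_i(u_l))_{i,l}-\mathrm{Id}$ is $O(\lambda^{-\delta-2})$, and
each absolute row sum is $O(1/\lambda)$.

Hence, for any $\rho>0$, the equations $\ell_i(u)=\zeta_i\rho$ have a solution
$u=\sum_lc_lu_l$ with $|c_l|\le2\rho/\theta$. This solution lies in
$2Z\rho\theta^{-1}e^{\lambda+o(\lambda)}\K$. Since $Z/\theta$ grows
polynomially in $\lambda$, a suitable $\rho=e^{-\lambda+o(\lambda)}$ gives
$u\in\K$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\beta\in(0,1)$, $\delta\ge1$ and $m>0$, with $m>1$ if $\delta=1$. With
$\kappa$ given by \eqref{kappa},
\[
\sup_{u\in\K}\ \inf_{f\in\Sigma_N}\|u-f\|_{H^1(I)}
=\exp\Big(-(\kappa+o(1))N^{\frac1{\delta+1}}\Big),\qquad N\to\infty.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}. For the lower bound, fix $\epsilon>0$
and put
\[
\lambda=(1+\epsilon)\kappa N^{1/(\delta+1)},\qquad
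d=\lceil N\lambda^{-1/4}\rceil.
\]
For large $N$, Lemma~\ref{signs} gives $Z>2N+d$ intervals and a function
$u\in\K$ with $\ell_i(u)=(-1)^i\rho_\lambda$.

Suppose $f\in\Sigma_N$ satisfies $\|u-f\|_{H^1}\le\rho_\lambda/2$. Then $g=f'$
has $\|g\|_{L^2}\le2$, and $(-1)^i\ell_i(f)\ge\rho_\lambda/2$. Take $\tilde g$
from Lemma~\ref{key}. On $(0,e^{-2\sqrt\lambda})$ we have
\[
|g-\tilde g|\le7\exp\big(C_*N\log N-2N\lambda^{1/4}\big)<\rho_\lambda/2
\]
for large $N$, because $\log N=o(\lambda^{1/4})$ and $\lambda=o(N)$. Therefore
$(-1)^i\int_{I_i}\tilde g>0$ for every $i$. This gives
$\alt(\tilde g)\ge Z>2N+d$, a contradiction. Hence
$E(\Sigma_N)\ge\rho_\lambda/2=e^{-\lambda+o(\lambda)}$. Since $\epsilon$ was
arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Theorems~\ref{upper} and \ref{main} sharpen \cite[Theorem 3.3]{CHH} in the
following ways.
\begin{enumerate}
\item The bound $C_0\exp(-C_1N^{1/(\delta+1)})$ holds on $\K$ for each
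$C_1<\kappa$ and for no $C_1>\kappa$. Since $\kappa\to0$ as $m\to\infty$, the
constant $C_1$ has to depend on $m$ as well as on $\beta$ and $\delta$.
\item Powers of order $N^{1/(\delta+1)}$ suffice, whereas \cite{CHH} uses
powers of order $N^{\delta/(\delta+1)}$. Higher powers do not change $\kappa$.
\item The constant cannot be raised for individual functions either. Let
$U_\lambda$ be the alternating function in the last proof. For fixed
$\lambda'$, the Gaussian factors give
$\|U_{\lambda'}'\|_{L^2(0,e^{-2\sqrt\lambda})}\le C_{\lambda'}e^{-2\lambda}$.
Put $u=\sum_l\theta_lU_{\lambda_l}\in\K$, where $\theta_1=1/2$ and
$\theta_{l+1}=\theta_l\rho_{\lambda_l}/8$. Choose $\lambda_l$ so large that
$\theta_l\ge e^{-\sqrt{\lambda_l}}$ and that the earlier terms contribute at
most $\theta_l\rho_{\lambda_l}/4$ to each functional $\ell_i$ belonging to
$\lambda_l$. The later terms also contribute at most this much, so
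$(-1)^i\ell_i(u)\ge\theta_l\rho_{\lambda_l}/2$. The same proof then gives
$\limsup_NN^{-1/(\delta+1)}\log\inf_{f\in\Sigma_N}\|u-f\|_{H^1}=-\kappa$.
\end{enumerate}
\end{remark}

\section{Comparison with other methods}

In this section, we compare PSENet with three standard families, first on the
whole class and then on a model singularity.

\subsection{Linear methods, $hp$-FEM and ReLU$^k$ networks}

\begin{theorem}\label{compare}
Under the assumptions of Theorem~\ref{main}, let $S_N$ be one of the following
sets:
\begin{enumerate}
\item[(a)] any linear subspace of $H^1(I)$ of dimension at most $N$;
\item[(b)] all continuous piecewise polynomials, on arbitrary meshes, with
degrees $p^{(i)}\ge1$ satisfying $\sum_ip^{(i)}\le N$;
\item[(c)] all networks \eqref{net} with $k_1=\dots=k_N$, where the common
power is arbitrary.
\end{enumerate}
Then
\[
E(S_N)\ge
\exp\Big(-\big(2^{-\frac1{\delta+1}}\kappa+o(1)\big)N^{\frac1{\delta+1}}\Big).
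\]
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and take $\lambda=(1+\epsilon)\kappa(N/2)^{1/(\delta+1)}$
and $d=\lceil N\lambda^{-1/4}\rceil$. For large $N$ we have $Z>N+d$ in
Lemma~\ref{signs}. It suffices to show $E(S_N)\ge\rho_\lambda/2$.

In case (a), there are numbers $c_i$ with $\sum_i|c_i|=1$ such that
$\sum_ic_i\ell_i$ vanishes on $S_N$. Choose signs with $\zeta_ic_i=|c_i|$, and
take the corresponding $u\in\K$. Every $f\in S_N$ then satisfies
$\rho_\lambda=\sum_ic_i\ell_i(u-f)\le\|u-f\|_{H^1}$.

In the other two cases, take $\zeta_i=(-1)^i$ and suppose
$\|u-f\|_{H^1}\le\rho_\lambda/2$. In case (b), this forces $\alt(f')\ge Z$,
although $\alt(f')\le\sum_ip^{(i)}\le N$. In case (c), the proof of
Theorem~\ref{main} gives $\alt(\tilde g)\ge Z$, although
$\alt(\tilde g)\le N+d$ by the last part of Lemma~\ref{key}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item To reach the accuracy $e^{-\lambda}$ on $\K$, PSENet needs
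$(1+o(1))(\lambda/\kappa)^{\delta+1}$ neurons. Each family in
Theorem~\ref{compare} needs at least $(2-o(1))(\lambda/\kappa)^{\delta+1}$
terms. This includes the networks constructed in \cite{CHH}, whose knots and
powers are the same for all $u\in\K$.
\item The factor two is exact for linear methods. In Lemma~\ref{block}, take
$\Lambda=0$, and let $\nu$ be the signed measure on $2K-1$ equispaced points
with $\hat\nu(q)=\hat\mu_0(q)$ for $|q|<K$. Each of its weights has modulus at
most $\|h\|_{L^1(J)}$, so the error bound persists. The knots are now
independent of $u$, and the proof of Theorem~\ref{upper} shows that the
Kolmogorov widths of $\K$ attain the bound in Theorem~\ref{compare}.
\item As in \cite{CHH}, we count neurons. A neuron carries two real
parameters, its coefficient and its knot, while a term of a linear method
carries one. The networks in (c) also have two real parameters per neuron. So
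free knots alone do not give the gain, and mixing powers is necessary.
\end{enumerate}
\end{remark}

\subsection{The model singularity}

Consider $u(x)=x^a$ with $1/2<a<1$, the singular test function of \cite{CHH}.
We have $|D^ku|\le(k-1)!\,x^{a-k}$. Hence \eqref{gevrey} holds with
$\delta=1$ for all $\beta\in(3/2-a,1)$ and all $m>1$. Letting
$\beta\downarrow3/2-a$ and $m\downarrow1$ in Theorem~\ref{upper}, we obtain
\[
\inf_{f\in\Sigma_N}\|x^a-f\|_{H^1(I)}
\le\exp\Big(-(\pi\sqrt2-o(1))\sqrt{(a-1/2)N}\Big).
\]
For this function, the best $hp$ approximation with $N$ degrees of freedom has
an error of the same form, with the constant $2\log(1+\sqrt2)\approx1.76$
\cite{GB} in place of $\pi\sqrt2\approx4.44$. We do not claim that $\pi\sqrt2$
is optimal for this particular function.

\section{Conclusion}

We have determined the exponent and the leading constant in the approximation
rate of one-hidden-layer PSENet on univariate weighted Gevrey classes, with no
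restriction on powers or weights. Mixing powers halves the number of terms
required by the best linear method, which neither $hp$-FEM nor a shallow
network with a single power can do. These results concern approximation only.
The constructed weights can be large, and we have not studied whether training
finds them. Other open questions are the smallest maximal power for which
$\kappa$ is attained, and the corresponding constant for point singularities
in several dimensions.

\end{document}
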